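# Optimizing Approximately Convex Functions without Quantum Walks, with an Application to Stochastic Convex Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $F$ is within $\epsilon/n$ of a convex function on a convex body in $\mathbb R^n$. Li and Zhang proved that an $\epsilon$-minimizer of $F$ can be found with $\tilde O(n^3)$ quantum evaluation queries. We give a short, self-contained proof, in which every query is classical. The algorithm fits a Gaussian to a sublevel set and then runs one Metropolis chain at a fixed temperature. The first step is analyzed by an integration by parts, and the second by a change of variables. No mixing theorem, isoperimetric inequality, annealing schedule or quantum subroutine is needed. As an application, the dimension factor in Li and Zhang's quantum bounds for stochastic convex optimization and bandits drops from $n^5$ to $n^4$.

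## 1 Introduction

A convex objective is often available only up to a systematic error, which can create discontinuities and spurious local minima. Approximately convex optimization asks how many evaluations are needed in spite of such an error.

Let $\mathcal K\subseteq\mathbb R^n$ be a convex body with $\mathcal B\subseteq\mathcal K\subseteq R\mathcal B$, where $\mathcal B$ is the Euclidean unit ball. We can evaluate a measurable function $F$, and are promised that

$$\sup_{x\in\mathcal K}|F(x)-f(x)|\le\epsilon/n \tag{1}$$

for an unknown convex $L$-Lipschitz function $f:\mathcal K\to\mathbb R$. We use the Euclidean norm, which also covers functions that are $L$-Lipschitz for $\ell_\infty$. The notation $\tilde O$ hides polylogarithmic factors in $n$, $R$ and $L/\epsilon$.

Belloni, Liang, Narayanan and Rakhlin [BLNR15] solved this problem with $\tilde O(n^{4.5})$ queries by simulated annealing. Li and Zhang [LZ22, Theorem 1] obtained $\tilde O(n^3)$ quantum queries. Their proof inherits the hit-and-run mixing theorem, isotropic rounding and annealing analysis of [BLNR15]. It adds overlap estimates from the Prékopa–Leindler inequality, effective spectral gaps, a coherent hit-and-run walk, amplitude amplification and non-destructive estimation. We know of no other proof of their theorem.

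Two recent classical results are close. Obozov, Dvinskikh and Gasnikov [ODG26, Theorem 5(b)] use $\tilde O(n^3/\epsilon^2)$ queries for bounded objectives. They allow stochastic noise as well, but require the systematic error to be polylogarithmically smaller than (1). Liu, Peng, Stepin and Tang [LPST26] round exactly logconcave distributions with $\tilde O(n^3)$ queries, using kinetic dynamics and bounds on the Kannan–Lovász–Simonovits constant.

**Contributions.** We prove the theorem of Li and Zhang in a stronger form, from the textbook facts listed in Section 2.

**Theorem 1.** *Let $n\ge3$ and assume (1). A randomized algorithm finds, with probability at least $0.9$, a point $x^*\in\mathcal K$ with*

$$F(x^*)-\inf_{x\in\mathcal K}F(x)\le\epsilon,$$

*using $\tilde O(n^3)$ classical evaluations of $F$. In particular, $\tilde O(n^3)$ quantum evaluation queries suffice.*

The condition $n\ge3$ is necessary even for quantum algorithms (Remark 2). As in [LZ22], the body may be known or given by a membership oracle (Remark 1). Our constants and powers of logarithms are large, and we have not optimized them.

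The algorithm has two stages. The first finds a Gaussian whose samples are optimal up to $\epsilon$ times a polylogarithmic factor, and whose center is within $\tilde O(n)$ standard deviations of a near-minimizer. The second removes the polylogarithmic factor with a Metropolis chain that steps toward or away from samples of this Gaussian. By convexity, a step toward a sample is accepted with constant probability at *every* point, so corners need no treatment. Moreover, we only need the chain to hit a good point, which is much easier to prove than mixing.

Several ideas come from earlier work:

- The Gaussian update is a variant of the second-order method of Lattimore and György [LG23], which builds on [BLE17]. It also resembles natural evolution strategies [WSG+14].
- Smoothing a truncated logarithm of the objective is due to Lee and Valiant [LV16].
- Extending the objective with a gauge function appears in [FHLM24]. A coarse Gaussian followed by a finer search appears in [ODG26].
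- Our chain uses a form of the stretch move of Goodman and Weare [GW10], at a temperature of order $\epsilon/n$ as in [BLNR15].
- Bounding a hitting time with a map that expands the Gibbs measure is an idea of Zhang, Liang and Charikar [ZLC17].

Our contribution is the combination and its short analysis at the error level (1). Section 4 inserts Theorem 1 into the reductions of [LZ22]. This gives $\tilde O(n^4/\epsilon)$ quantum queries for stochastic convex optimization and regret $\tilde O(n^4)\operatorname{polylog}T$ for quantum stochastic convex bandits.

**Open questions.**

- Can a quantum algorithm solve the problem with $\tilde O(n^{3-c})$ queries for some $c>0$?
- Is the exponent $3$ optimal for classical algorithms? It is optimal for isotropic rounding [LPST26].

## 2 Preliminaries

### 2.1 Oracles and notation

As in [LZ22], we work with exact real numbers and count queries. The quantum oracle acts by $O_F|x,y\rangle=|x,y+F(x)\rangle$. Applying it to $|x,0\rangle$ and measuring simulates one classical query.

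We write $|x|$ for the Euclidean norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ for a random scalar or vector $X$. The gauge $\|x\|_{\mathcal K}=\inf\{t>0:x\in t\mathcal K\}$ is convex, and it is $1$-Lipschitz because $\mathcal B\subseteq\mathcal K$. Throughout, $z$ is a standard Gaussian vector in $\mathbb R^n$. The constants $c,C>0$ and those in $O(\cdot)$ are absolute, and may change between occurrences.

### 2.2 Gaussian vectors and random signs

Let $g$ be bounded and Lipschitz. Let $V$ be a locally Lipschitz vector field such that $V$ and its derivative grow at most polynomially. Integration by parts gives

$$\mathbb E\big[g(z)\big(\langle z,V(z)\rangle-\operatorname{div}V(z)\big)\big]=\mathbb E\langle\nabla g(z),V(z)\rangle. \tag{2}$$

For $p\ge2$, a real random variable $X$ satisfies $\|X\|_p\le\sqrt p\,\|X\|_2$ if it is a centered Gaussian or an affine function of independent uniform signs (Khintchine's inequality). So if a vector $u$ is an affine function of such signs, independent of $z$, then

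$$\|u\|_p\le\Big(\sum_i\|u_i\|_p^2\Big)^{1/2}\le\sqrt p\,\|u\|_2,\qquad \|\langle z,u\rangle\|_p\le\sqrt p\,\|u\|_p\le p\,\|u\|_2. \tag{3}$$

Two Gaussians with covariance $\tau^2I$ and means at most $\tau$ apart have total variation distance at most $1/\sqrt{2\pi}<0.4$. They can therefore be coupled to agree with probability at least $0.6$.

### 2.3 Reversible chains

Let $P$ be a Markov kernel that is reversible for an integrable, possibly unnormalized, density $\pi$. Then $P$ is self-adjoint on $L^2(\pi)$, and

$$\langle\varphi,(I-P)\varphi\rangle_\pi=\frac12\iint\big(\varphi(x)-\varphi(x')\big)^2P(x,dx')\,\pi(x)\,dx. \tag{4}$$

## 3 Classical Algorithm for Optimizing Approximately Convex Functions

We reduce Theorem 1 to the following unconstrained problem. Let $\ell\ge\ln n$ be an integer larger than a sufficiently large absolute constant, and put $D=n\ell^5$.

> **Normalized problem.** A convex $e^\ell$-Lipschitz function $h:\mathbb R^n\to[0,\infty)$ vanishes on the vertex set $Y=y_0+\{\pm e^{-\ell}\}^n\subseteq\mathcal B$ of an unknown cube. We can query a measurable function $H$ with $|H-h|\le1$. The goal is to query some point at which $h\le n/6$.

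The two stages have the following guarantees, proved in full in Appendices A and B.

**Lemma 1 (Gaussian rounding).** *With at most $n^3\ell^{11}$ queries, Algorithm 1 returns an invertible affine map $\Gamma$ which, with probability at least $0.9$, satisfies*

$$\Pr_z[h(\Gamma z)\le D]\ge0.9\qquad\text{and}\qquad h(\Gamma v)=0\ \text{ for some }|v|\le D. \tag{5}$$

**Lemma 2 (Hitting time).** *Given $\Gamma$ satisfying (5), Algorithm 2 makes $O(n^3\ell^{25})$ queries. With probability at least $0.7$, one of them is at a point where $h\le n/6$.*

Together they solve the normalized problem with probability greater than $1/2$.

**Proof of Theorem 1.** Put $\Lambda=nR\max\{1,L/\epsilon\}$ and choose $\ell=O(\log\Lambda)$ as above, with $e^\ell\ge48\Lambda^3$. Multiply $F$ and $f$ by $n/\epsilon$. Now $|F-f|\le1$, the function $f$ is $(\Lambda/R)$-Lipschitz, and the permitted error is $n$. In particular $|f-F(0)|\le\Lambda+1$ on $\mathcal K$. Let $f^*=f(x_{\min})$ be the minimum of $f$.

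*Testing a level.* For $a\in[F(0)-2\Lambda,F(0)]$, define

$$\psi(x)=4\Lambda+48\Lambda^2(\|x\|_{\mathcal K}-1),\qquad h_a=\begin{cases}\max\{0,f-a,\psi\}&\text{on }\mathcal K,\\ \psi&\text{outside }\mathcal K.\end{cases}$$

Since $f-a\le3\Lambda+1<4\Lambda$, we have $h_a=\psi$ near the boundary of $\mathcal K$. Thus $h_a$ is convex and $48\Lambda^2$-Lipschitz locally, and hence globally. Replacing $f$ by $F$ defines a function $H_a$ with $|H_a-h_a|\le1$. Each value of $H_a$ costs at most one evaluation of $F$.

Suppose that $a\ge f^*+1/4$, and let $\theta=1/(12\Lambda)$. A point of the ball $(1-2\theta)x_{\min}+\theta\mathcal B$ has gauge at most $1-\theta$, so $\psi\le0$ there. It is within $3\theta R$ of $x_{\min}$, so also $f\le f^*+1/4\le a$ there. Hence $h_a$ vanishes on this ball. As $\theta/R\ge\sqrt n\,e^{-\ell}$ and $48\Lambda^2R\le e^\ell$, the functions $h(x)=h_a(Rx)$ and $H(x)=H_a(Rx)$ form a normalized problem.

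To *test* $a$, run the two stages on $H$ independently $\ell$ times. The test *succeeds* if it evaluates $F$ at some $x\in\mathcal K$ with

$$F(x)\le a+1+n/6. \tag{6}$$

Any point with $h_a\le n/6$ lies in $\mathcal K$ and satisfies (6). So a test with $a\ge f^*+1/4$ fails with probability at most $2^{-\ell}$.

*Bisection.* Start from $[a_-,a_+]=[F(0)-2\Lambda,F(0)]$ and $x^*=0$. Test the midpoint $a$. On success, set $a_+=a$ and let $x^*$ be the point found. On failure, set $a_-=a$. After at most $\ell$ tests, $a_+-a_-\le1/4$.

The point $x^*$ always satisfies (6) with $a=a_+$. Except with probability $\ell2^{-\ell}\le0.1$, we also have $a_-<f^*+1/4$ throughout. In that case, since $n\ge3$,

$$F(x^*)\le f^*+\tfrac32+\tfrac n6\le\inf_{\mathcal K}F+\tfrac52+\tfrac n6\le\inf_{\mathcal K}F+n.$$

The total number of queries is $O(n^3\ell^{27})=\tilde O(n^3)$. ∎

Increasing $\ell$ by $O(\log(1/\delta))$ reduces the failure probability to $\delta$.

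**Remark 1 (Membership oracle).** The bound $|H-h|\le1$ still holds if $\psi$ is computed only to within $1$. Bisection along a ray does this with $O(\ell+\log(2+|x|))$ membership queries per value $H(x)$. The algorithm then makes $\tilde O(n^3)$ membership queries in expectation.

**Remark 2 (Dimensions one and two).** For $n\le2$, adding dummy coordinates gives error $3\epsilon$, but error $\epsilon$ is impossible. Take $\mathcal K=\mathcal B$, a hidden point $v\in\mathcal B$, and $f(x)=(\epsilon/n)|x-v|$. For a tiny $\alpha>0$, let $F=f-\epsilon/n$ where $f<\alpha$, and $F=\epsilon/n+\alpha$ elsewhere. Then (1) holds, and all $\epsilon$-minimizers lie in an arbitrarily small ball outside which $F$ is constant. Finding that ball is unstructured search [BBBV97].

## 4 Application to Quantum Zeroth-Order Stochastic Convex Bandits

This section follows the reductions of [LZ22] and is not needed for Theorem 1. We keep $n\ge3$. The quantum stochastic oracle is a unitary that, on input $x$, coherently prepares the distribution of $f(x)+\xi$, where $\xi$ has mean zero and variance $O(1)$. As usual, calls to its inverse and to controlled versions are allowed and count as queries.

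**Proposition 1 (Quantum mean estimation [Mon15, Ham21]).** *For $\alpha,\delta\in(0,1/2)$, one can estimate $f(x)$ to within $\alpha$, with failure probability at most $\delta$, using $\alpha^{-1}\operatorname{polylog}(1/(\alpha\delta))$ queries to this oracle.*

**Corollary 1.** *For $\epsilon,\delta\in(0,1/2]$, one can find $x^*\in\mathcal K$ with $f(x^*)-f^*\le\epsilon$, with probability at least $1-\delta$, using $\tilde O(n^4/\epsilon)\operatorname{polylog}(1/(\epsilon\delta))$ quantum stochastic queries.*

*Proof.* Let $\alpha=\epsilon/(4n)$. Partition $\mathcal K$ into finitely many Borel cells of diameter at most $\alpha/L$, each with a representative point. Run Theorem 1 with accuracy $\epsilon/2$ and failure probability $\delta/2$, and let $Q$ be its query bound. When a cell is first queried, estimate $f$ at its representative to within $\alpha$, with failure probability $\delta/(2Q)$. Use that value for all queries in the cell.

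For the analysis, draw the estimates for all cells in advance. Let $F$ be the resulting step function, with each failed estimate replaced by the exact value. Then $|F-f|\le2\alpha=(\epsilon/2)/n$, so Theorem 1 applies to $F$. The actual run agrees with the run on $F$ unless it meets a failed estimate, which has probability at most $\delta/2$. On success, $f(x^*)-f^*\le\epsilon/2+4\alpha\le\epsilon$. ∎

In the bandit model of [LZ22], $f$ takes values in $[0,1]$. In each of $T\ge2$ rounds, the learner makes one quantum stochastic query and recommends a point $x_t\in\mathcal K$. Its regret is $\mathcal R_T=\mathbb E\sum_{t\le T}(f(x_t)-f^*)$.

**Theorem 2.** *Regret $\mathcal R_T=\tilde O(n^4)\operatorname{polylog}T$ is achievable in this model.*

*Proof.* For $i=1,\dots,\lceil\log_2T\rceil$, and while rounds remain, run Corollary 1 with $\epsilon=2^{-i}$ and $\delta=1/T$. Always recommend the latest output, initially $0$. Run $i$ lasts $2^i\,\tilde O(n^4)\operatorname{polylog}T$ rounds, each with expected regret at most $2^{1-i}+1/T$. Every round after the last run has expected regret at most $2/T$. Summing proves the bound. ∎

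---

**Roadmap.** Appendix A proves Lemma 1 and Appendix B proves Lemma 2. The two proofs are independent.

## A Gaussian Rounding

### A.1 The algorithm

Set

$$\sigma=n^{-1/2}\ell^{-3},\qquad\eta=n^{-2}\ell^{-9},\qquad N=n^3\ell^{11},\qquad\chi(t)=\min\{\ell,\ \ln\max\{1,t/D\}\}.$$

The function $\chi$ is nondecreasing and $(1/D)$-Lipschitz, with values in $[0,\ell]$.

> **Algorithm 1.** Start with $m=0$ and $A=I$. Choose $J$ uniformly from $\{0,\dots,N-1\}$, and repeat the following $J$ times.
>
> 1. Draw $z$ and query $H$ at $x=m+\sigma Az$. Put
> $$G=\chi(H(x)),\qquad M=zz^\top-I,\qquad\gamma=\sigma^{-1}-\sigma(|z|^2-n-1).$$
> 2. Set $A\leftarrow A(I+\eta GM)^{-1}$. With this new $A$, set $m\leftarrow m-\eta G\gamma Az$.
> 3. Project $m$ onto $\mathcal B$ in the norm $|A^{-1}\cdot|$. Then lower to $2$ every singular value of $A$ that exceeds $2$.
>
> Return the map $\Gamma z=m+\sigma Az$.

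All eigenvalues of $\eta GM$ are at least $-\eta\ell\ge-1/2$, so step 2 is well defined and $A$ stays invertible.

### A.2 Proof of Lemma 1

**The potential.** Let $y$ be uniform on $Y$, independent of everything else. Define

$$u=A^{-1}(y-m),\qquad\Phi=\tfrac12\mathbb E_y|u|^2+\ln|\det(e^\ell A)|.$$

Up to a constant, $\Phi$ is the average negative log-density of $N(m,AA^\top)$ on $Y$. Initially $\Phi\le\frac12+n\ell$. If $s_i$ are the singular values of $e^{-\ell}A^{-1}$, then $\mathbb E_y|u|^2\ge\sum_i s_i^2$ and $\ln s_i\le s_i^2/4$. Therefore

$$\Phi\ge\tfrac14\mathbb E_y|u|^2\ge0. \tag{7}$$

Let $\beta=\Pr_z[h(m+\sigma Az)>D]$. We will show that one iteration, from any reachable state with $\Phi\le n\ell^2$, gives a new potential $\Phi'$ with

$$\mathbb E\,\Phi'\le\Phi-\eta\beta+O(\eta/\ell). \tag{8}$$

Fix such a state. By (7), $\|u\|_2\le2\sqrt n\,\ell$.

**The effect of an iteration.** Step 3 cannot increase the potential. The projection does not increase $|u|$, because $y\in\mathcal B$. After it we have $|y-m|\le2$, so lowering a singular value $s>2$ of $A$ to $2$ changes $\Phi$ by at most $\frac12(1-4/s^2)-\ln(s/2)\le0$.

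Step 2 replaces $u$ by $u+\eta G(Mu+\gamma z)$. Expand the square, and apply $-\ln(1+t)\le-t+t^2$, valid for $t\ge-1/2$, to the eigenvalues of $\eta GM$. This gives

$$\mathbb E\,\Phi'-\Phi\le-\eta\,\mathbb E[Gq]+\eta^2\ell^2\,\mathbb E\big[|Mu+\gamma z|^2+\operatorname{tr}M^2\big], \tag{9}$$

where the expectations are over $y$ and $z$, and

$$q=\operatorname{tr}M-\langle u,Mu+\gamma z\rangle=|z|^2-n+|u|^2-\langle z,u\rangle^2-\gamma\langle z,u\rangle.$$

We have $\mathbb EM^2=(n+1)I$ and $\|\gamma\|_4=O(1/\sigma)$. So the last term of (9) is

$$\eta^2\ell^2\cdot O(n^2\ell^2+n/\sigma^2)=O(\eta/\ell).$$

To prove (8), it remains to show that $\mathbb E[Gq]\ge\beta-O(1/\ell)$.

**Removing the error.** Put $g=\chi\circ h$ and $w=1+\sigma\langle z,u\rangle$. By (3) and Cauchy–Schwarz,

$$\|q\|_2=O(n\ell^2+\sqrt n\,\ell/\sigma)=O(n\ell^4),\qquad\|w-1\|_p\le2p/\ell^2\quad(p\ge2).$$

Markov's inequality with $p=\ell$ gives $\Pr[w\le0]\le(2/\ell)^\ell\le e^{-4\ell}$. Since $|G-g(x)|\le1/D$, $0\le g\le\ell$ and $n\le e^\ell$,

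$$\Big|\mathbb E[Gq]-\mathbb E\big[g(x)\,q\,\mathbf 1_{w>0}\big]\Big|\le\|q\|_2\big(1/D+\ell e^{-2\ell}\big)=O(1/\ell). \tag{10}$$

**Integration by parts.** Fix $y$ and consider the vector field $V(z)=w_+\cdot(z-u/\sigma)$, where $w_+=\max\{w,0\}$. On $\{w>0\}$,

$$\langle z,V\rangle-\operatorname{div}V=w\big(|z|^2-n-\langle z,u\rangle/\sigma\big)-\sigma\langle z,u\rangle+|u|^2=q.$$

This identity is the reason for the choice of $M$ and $\gamma$. Apply (2) to $z\mapsto g(m+\sigma Az)$. Because $\sigma A(z-u/\sigma)=x-y$, we obtain

$$\mathbb E\big[g(x)\,q\,\mathbf 1_{w>0}\big]=\mathbb E\big[w_+\langle\nabla g(x),x-y\rangle\big]. \tag{11}$$

Convexity and $h(y)=0$ give $g(x+s(y-x))\le\chi((1-s)h(x))$ for $s\in[0,1]$, with equality at $s=0$. Taking right derivatives at $s=0$ shows that, for almost every $x$,

$$\langle\nabla g(x),x-y\rangle\ge\mathbf 1\{D<h(x)<De^\ell\}.$$

If $\sigma|z|\le1$, then $|x|\le3$ by step 3, and so $h(x)\le4e^\ell<De^\ell$. The right side of (11) is therefore at least

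$$\beta-\Pr[\sigma|z|>1]-\mathbb E|w-1|\ge\beta-\ell^{-6}-4\ell^{-2}.$$

Together with (9) and (10), this proves (8).

**Summing.** Imagine running all $N$ iterations, and let $\Phi_t,\beta_t$ be the values after $t$ of them. Let $\kappa$ be the first $t$ with $\Phi_t>n\ell^2$, or $N$ if there is none. Summing (8) and using $\eta N=n\ell^2$,

$$\mathbb E\,\Phi_\kappa+\eta\,\mathbb E\sum_{t<\kappa}\beta_t\le\Phi_0+O(\eta N/\ell)=O(n\ell).$$

Both terms on the left are nonnegative. The first gives $\Pr[\kappa<N]=O(1/\ell)$, and the second gives $\mathbb E[\beta_J\mathbf 1_{J<\kappa}]=O(1/\ell)$. Thus, with probability $1-O(1/\ell)\ge0.9$, both $\beta_J\le0.1$ and $\Phi_J\le n\ell^2$ hold.

The bound on $\beta_J$ is the first half of (5). By (7), the bound on $\Phi_J$ gives some $y\in Y$ with $|u|\le2\sqrt n\,\ell$. Then $v=u/\sigma$ satisfies $\Gamma v=y$ and $|v|\le2n\ell^4\le D$, which is the second half. ∎

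## B Hitting Time of the Metropolis Chain

### B.1 The algorithm

Replace $h$ and $H$ by $h\circ\Gamma$ and $H\circ\Gamma$. Set

$$\Omega=D\mathcal B,\qquad\tau=1/D,\qquad k=2D^2/n=2n\ell^{10},\qquad\pi=e^{-18H}\mathbf 1_\Omega.$$

> **Algorithm 2.** Draw $x\sim N(0,I)$, and stop if $x\notin\Omega$. Query $H(x)$, and repeat the following $\lceil Ck^2D\rceil=O(n^3\ell^{25})$ times.
>
> 1. Draw $z$, and choose $\lambda$ uniformly from $\{1-\tau,(1-\tau)^{-1}\}$.
> 2. Put $x'=z+\lambda(x-z)$. Move to $x'$ with probability $\min\{1,\lambda^n\pi(x')/\pi(x)\}$.

Each step costs at most one query. For fixed $z$, the two maps $x\mapsto x'$ are inverse to each other, and

$$\min\{\pi(x),\lambda^n\pi(x')\}\,dx=\min\{\lambda^{-n}\pi(x),\pi(x')\}\,dx'.$$

So the transition kernel $P$ is reversible for $\pi$.

### B.2 Proof of Lemma 2

Define

$$S=\{x\in\Omega:h(x)\le D\},\qquad U=\{x\in\Omega:h(x)>n/6\}.$$

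By (5), $\Pr[z\in S]\ge0.9-n/D^2\ge0.8$, and $h(v)=0$ for some $v\in\Omega$. We must show that the chain is unlikely to stay in $U$.

Write $\|\varphi\|^2=\int_\Omega\varphi^2e^{-18h}\,dx$. Since $|H-h|\le1$, this norm is within a constant factor of the norm of $L^2(\pi)$. Fix $\varphi\in L^2(\pi)$ vanishing outside $U$, and for $x\in\Omega$ put

$$\rho(x)=\Big(\mathbb E_z\Big[\mathbf 1_{z\in S}\big(\varphi(x)-\varphi((1-\tau)x+\tau z)\big)^2\Big]\Big)^{1/2}.$$

**Steps toward $S$ are often accepted.** Let $x\in\Omega$, $z\in S$ and $\lambda=1-\tau$. Convexity gives $x'\in\Omega$ and $h(x')\le h(x)+\tau D$, so $H(x')\le H(x)+3$. Also $\lambda^n\ge1/2$. The step is thus accepted with probability at least an absolute constant, and (4) gives

$$\langle\varphi,(I-P)\varphi\rangle_\pi\ge c\,\|\rho\|^2. \tag{12}$$

**Nearby points have overlapping proposals.** Let $x_1,x_2\in\Omega$ with $|x_1-x_2|\le\tau$. Couple the Gaussian proposals $X_i=(1-\tau)x_i+\tau z_i$ as in Section 2.2. With probability at least $0.6-0.2-0.2=0.2$, we have $X_1=X_2$ and $z_1,z_2\in S$. On this event,

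$$|\varphi(x_1)-\varphi(x_2)|\le|\varphi(x_1)-\varphi(X_1)|+|\varphi(x_2)-\varphi(X_2)|.$$

Taking $L^2$ norms over the event, and using $\sqrt5<3$, yields

$$|\varphi(x_1)-\varphi(x_2)|\le3\big(\rho(x_1)+\rho(x_2)\big). \tag{13}$$

**Contracting toward $v$.** For $0\le s\le1/n$, the map $\Psi_s(x)=(1-s)x+sv$ sends $\Omega$ into itself and has Jacobian $(1-s)^n\ge1/4$. Convexity gives $h(\Psi_sx)\le(1-s)h(x)$, so $h(x)\ge(1+s)h(\Psi_sx)$. Changing variables, every measurable $\zeta$ satisfies

$$\|\zeta\circ\Psi_s\|^2\le4\int_\Omega\zeta^2\,e^{-18sh}\,e^{-18h}\,dx.$$

Taking $\zeta=\rho$ gives $\|\rho\circ\Psi_s\|\le2\|\rho\|$. Taking $\zeta=\varphi$ and $s=1/n$, and using $h>n/6$ wherever $\varphi\ne0$, gives

$$\|\varphi\circ\Psi_{1/n}\|^2\le4e^{-3}\|\varphi\|^2\le\tfrac14\|\varphi\|^2.$$

Now let $s_i=i/(kn)$ for $0\le i\le k$. For $x\in\Omega$, consecutive points $\Psi_{s_i}(x)$ are at most $2D/(kn)=\tau$ apart. By (13),

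$$\tfrac12\|\varphi\|\le\|\varphi-\varphi\circ\Psi_{1/n}\|\le3\sum_{i=1}^k\big(\|\rho\circ\Psi_{s_{i-1}}\|+\|\rho\circ\Psi_{s_i}\|\big)\le12k\,\|\rho\|. \tag{14}$$

**Leaving $U$.** By (12) and (14), every $\varphi\in L^2(\pi)$ vanishing outside $U$ satisfies

$$\langle\varphi,P\varphi\rangle_\pi\le(1-c/k^2)\langle\varphi,\varphi\rangle_\pi.$$

The operator $P_U=\mathbf 1_UP\mathbf 1_U$ is self-adjoint, and $|\langle\varphi,P_U\varphi\rangle_\pi|\le\langle|\varphi|,P_U|\varphi|\rangle_\pi$. Its operator norm is therefore at most $1-c/k^2$.

On $S$, the initial Gaussian density is at most $1\le e^{18(D+1)}\pi$. Also $\int\pi\,dx\le e^{18}(2D)^n=e^{O(D)}$. So the probability of starting in $S$ and being in $U$ at all times $0,\dots,t$ is at most

$$e^{18(D+1)}\langle\mathbf 1_U,P_U^t\mathbf 1_U\rangle_\pi\le e^{O(D)-ct/k^2}.$$

For $t=\lceil Ck^2D\rceil$ with $C$ large enough, this is at most $0.1$. The chain starts outside $S$ with probability at most $0.2$. Hence, with probability at least $0.7$, it visits a point of $\Omega\setminus U$. That point has been queried and satisfies $h\le n/6$. ∎
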